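# A Short Proof of Decidability for Logic of Correlated Knowledge, with a Corrected Proof Search System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giedra and Alonderis proposed proof search in the labelled sequent calculus GS-LCK as a decision procedure for logic of correlated knowledge over finite sets of agents, observations and results. We show that the calculus, as printed, is incomplete, and we relax two of its side conditions. For the corrected calculus, one short argument gives a terminating, sound and complete proof search, admissibility of weakening, contraction and cut, and invertibility of the rules. Decidability follows as originally stated.

**Keywords:** logic of correlated knowledge, labelled sequent calculus, proof search, countermodel, decidability, admissibility of cut.

## Introduction

Baltag and Smets [1] designed logic of correlated knowledge (LCK) to describe what groups of agents know through joint observations. A state assigns a result to every joint observation, and a group cannot distinguish states in which its own observations have the same results. Sequent calculi and proof search for LCK were developed by Giedra, Sakalauskaitė and Alonderis [4, 5, 6]. The main result of [4] is that, for finitely many agents, observations and results, a terminating, sound and complete search in the calculus GS-LCK decides the logic.

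That proof runs through six inductions on derivations, ending with admissibility of cut. Completeness is then transferred from the Hilbert system of [1], and the search is bounded by three lemmas adapted from Negri [7]. The statement also needs a correction: we exhibit a valid formula that GS-LCK does not prove.

We prove the result for the calculus GS-LCK⁺, obtained by relaxing two side conditions, and show that both relaxations are needed. We also specify a case of undefined composition of results that [4] leaves open. The idea is to make the search determine the state of every existing label before it creates a new one. There are finitely many states, and labels with the same state can share their witnesses, so the search terminates. If it fails, the same states form a countermodel. No derivation is transformed and no external theorem is used. The bounds on proof height in the auxiliary Theorems 3–5 of [4] are neither needed nor claimed.

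Reading a countermodel off a failed search is a standard method. For labelled calculi see Negri [8], and for the use of branch histories see Garg, Genovese and Negri [3]. Bílková, Fussner and Kuznets [2] treat multi-agent S5 with the same kind of witness test, and they too deduce the structural rules from completeness. Their search is bounded by modal depth. The step specific to LCK is Lemma 2 below, which supplies both the bound and the countermodel.

Section 1 recalls the logic, and Section 2 gives the calculus and the main theorem. Section 3 proves soundness and explains the corrections. The search is defined in Section 4. Completeness, the structural properties and decidability follow in Section 5.

## 1 Logic of correlated knowledge

### 1.1 Syntax

Throughout, fix nonempty finite sets $N$ of agents, $O_a$ of observations for each $a\in N$, and $R$ of results. The joint observations of a group $I\subseteq N$ form the set $O_I=\prod_{a\in I}O_a$.

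**Definition 1 (Formulas).** Formulas are generated by
$$A::=p\mid o^r\mid\neg A\mid A\vee A\mid A\wedge A\mid A\to A\mid K_IA,$$
where $p$ is an atomic proposition, $I\subseteq N$, $o\in O_I$ and $r\in R$. Both $p$ and the *observation atoms* $o^r$ are called *atomic*.

### 1.2 Semantics

Results are composed by a fixed, possibly partial, operation $\Sigma:\mathcal P(R)\to R$. It satisfies $\Sigma\{\Sigma X_j\}_j=\Sigma\bigcup_jX_j$ whenever the sets $X_j$ are pairwise disjoint and the values $\Sigma X_j$ and $\Sigma\bigcup_jX_j$ are defined.

For $e\in O_I$, let $\bar e$ be the set of tuples in $O_N$ extending $e$. A *state* is a function $x:O_N\to R$ for which all the local results
$$x_I(e)=\Sigma\{x(o):o\in\bar e\}\qquad(I\subseteq N,\ e\in O_I)$$
are defined. We assume that a state exists. The number of states is at most
$$m=|R|^{|O_N|}.$$
Since $x_N(o)=\Sigma\{x(o)\}$, the law for $\Sigma$, applied to singletons, gives
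$$x_I(e)=\Sigma\{x_N(o):o\in\bar e\}.\tag{1}$$

**Definition 2 (Model).** A *model* consists of a nonempty set $S$ of states, a valuation of the atomic propositions at each state, and the relations on $S$ defined by $x\sim_Iy$ iff $x_I=y_I$. These must satisfy:

- *monotonicity:* ${\sim_J}\subseteq{\sim_I}$ whenever $I\subseteq J$;
- *observability:* $\sim_N$ is equality;
- *vacuous information:* ${\sim_\emptyset}=S\times S$.

The connectives are classical. For $o\in O_I$, put $x\models o^r$ iff $x_I(o)=r$. Put $x\models K_IA$ iff $y\models A$ for all $y\in S$ with $x\sim_Iy$. A formula is *valid* if it holds at all states of all models.

## 2 Gentzen style sequent calculus GS-LCK⁺

Let $s,t,u$ range over an infinite set of labels. A sequent $\Gamma\Rightarrow\Delta$ is a pair of finite multisets of labelled formulas $s:A$ and relational atoms $s\sim_It$. We read rules from conclusion to premises.

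**Axioms.**

- $s:A,\Gamma\Rightarrow\Delta,s:A$, where $A$ is atomic.
- $s:o^r,s:o^{r'},\Gamma\Rightarrow\Delta$, where $r\ne r'$.

**Propositional rules.** The principal formula is replaced as shown, and the context is copied. Each bracket describes one premise.

| Principal formula | In the antecedent | In the succedent |
|---|---|---|
| $s:\neg A$ | $[\Rightarrow s:A]$ | $[s:A\Rightarrow]$ |
| $s:A\vee B$ | $[s:A\Rightarrow]$, $[s:B\Rightarrow]$ | $[\Rightarrow s:A,s:B]$ |
| $s:A\wedge B$ | $[s:A,s:B\Rightarrow]$ | $[\Rightarrow s:A]$, $[\Rightarrow s:B]$ |
| $s:A\to B$ | $[\Rightarrow s:A]$, $[s:B\Rightarrow]$ | $[s:A\Rightarrow s:B]$ |

**Right knowledge rules.**
$$\frac{s\sim_It,\Gamma\Rightarrow\Delta,t:A}{\Gamma\Rightarrow\Delta,s:K_IA}\ (\Rightarrow K_I)\qquad\qquad\frac{s\sim_Ns,\Gamma\Rightarrow\Delta,s:A}{\Gamma\Rightarrow\Delta,s:K_NA}\ (\Rightarrow K_N)$$
In $(\Rightarrow K_I)$, always $I\ne N$, and $t$ does not occur in the conclusion. In $(\Rightarrow K_N)$, $s:A\notin\Delta$.

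**Branching on a result.**
$$\frac{\{s:o^r,\Gamma\Rightarrow\Delta\}_{r\in R}}{\Gamma\Rightarrow\Delta}\ (OYR)$$
Here $o\in O_I$ with $I\neq\emptyset$, the label $s$ occurs in the conclusion, and $s:o^r\notin\Gamma$ for all $r$.

**Extension rules.** Each rule has one premise, obtained by adding to the antecedent a formula that is not already there. Nothing is removed.

| Rule | Required in the antecedent | Added |
|---|---|---|
| $(K_I\Rightarrow)$, $I\ne N$ | $s:K_IA$, $s\sim_It$ | $t:A$ |
| $(K_N\Rightarrow)$ | $s:K_NA$, $s\sim_Ns$ | $s:A$ |
| $(OE)$, $I\ne\emptyset$ | $s:o^{r_o}$, $t:o^{r_o}$ for all $o\in O_I$ | $s\sim_It$ |
| $(CR)$, $e\in O_I$ | $s:o^{r_o}$ for all $o\in\bar e$ | $s:e^{\Sigma\{r_o:o\in\bar e\}}$ |
| $(Sub(p)\Rightarrow)$ | $t:p$, $s\sim_Nt$ | $s:p$ |
| $(Sub(o^r)\Rightarrow)$, $o\in O_I$ | $t:o^r$, $s\sim_It$ | $s:o^r$ |
| $(Ref)$, $s$ in the conclusion | nothing | $s\sim_Is$ |
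| $(Trans)$ | $s\sim_Iu$, $u\sim_It$ | $s\sim_It$ |
| $(Eucl)$ | $s\sim_Iu$, $s\sim_It$ | $u\sim_It$ |
| $(Mon)$, $I\subseteq J$ | $s\sim_Jt$ | $s\sim_It$ |

If the composition in $(CR)$ is undefined, we count its conclusion as an axiom. This case is not specified in [4], and it cannot occur when $\Sigma$ is total.

The calculus GS-LCK of [4] imposes two further restrictions:

- **(R1)** $(OYR)$ may be used only if $s:o^r\in\Delta$ for some $r$.
- **(R2)** $(OE)$ may not be used if one of its required formulas has a further copy in the antecedent.

The bans on repetition in [4] refer to the context rather than the whole antecedent, so they admit a few extra instances that merely duplicate a formula. These make no difference: Lemma 1 covers them, and our search does not need them.

**Theorem 1 (Properties of GS-LCK⁺).** *For the finite sets of agents, observations and results fixed above:*

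1. *A formula $A$ is valid iff $\Rightarrow s:A$ is provable in GS-LCK⁺.*
2. *There is a backward proof search that terminates on every sequent and finds a GS-LCK⁺ proof whenever one exists.*
3. *Every rule is invertible, and weakening, contraction and cut are admissible.*

The proof is completed in Section 5.

## 3 Proof of soundness of GS-LCK⁺

No rule asserts $s\sim_\emptyset t$ for two arbitrary labels. To cover sequents with unrelated labels, we allow slightly more general structures.

**Definition 3 (Refutation).** A *weak model* is defined like a model, except that vacuous information is dropped and $\sim_\emptyset$ may be any equivalence relation such that $x\sim_\emptyset y$ implies $x_\emptyset=y_\emptyset$. Monotonicity and observability are still required.

A *refutation* of $\Gamma\Rightarrow\Delta$ is a weak model, together with an assignment of its states to all labels, that makes every member of $\Gamma$ true and every labelled formula of $\Delta$ false.

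Relational atoms in $\Delta$ are ignored because no axiom or rule acts on them. Models are exactly the weak models with ${\sim_\emptyset}=S\times S$.

**Lemma 1 (Refutations and rules).** *No axiom has a refutation. The conclusion of a rule has a refutation iff some premise has one.*

*Proof.* A formula cannot be both true and false, an observation has only one result, and the compositions in (1) are defined at every state. This covers the axioms.

For the propositional rules, the claim is the truth table of the connective. For $(\Rightarrow K_I)$, the formula $K_IA$ fails at $x$ iff $A$ fails at some $y\sim_Ix$, and $y$ can be assigned to the fresh label $t$. For $(\Rightarrow K_N)$, observability forces $y=x$.

In the remaining rules each premise contains the conclusion, so a refutation of a premise refutes the conclusion. Conversely, take a refutation of the conclusion. For $(OYR)$, choose the premise naming the actual result of $o$. For an extension rule, the added formula follows from the required ones:

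- for $(K_I\Rightarrow)$ and $(K_N\Rightarrow)$, by the truth condition for knowledge;
- for $(OE)$ and $(Sub(o^r)\Rightarrow)$, because $x\sim_Iy$ implies $x_I=y_I$, and conversely when $I\ne\emptyset$;
- for $(CR)$, by (1);
- for $(Sub(p)\Rightarrow)$ by observability, and for $(Mon)$ by monotonicity;
- for $(Ref)$, $(Trans)$ and $(Eucl)$, because $\sim_I$ is an equivalence relation. ∎

**Theorem 2 (Soundness of GS-LCK⁺).** *A provable sequent has no refutation. In particular, if $\Rightarrow s:A$ is provable, then $A$ is valid.*

*Proof.* By Lemma 1, a refutation of the root of a proof would lead upwards to a refutation of an axiom. ∎

The next two examples show why the restrictions must be lifted. They are not used in the proof of Theorem 1. The first is a form of the familiar modal axiom $\mathrm{Alt}_m$ [9].

**Example 1 (Incompleteness under (R1)).** Let
$$B=\bigvee_{i=0}^{m}K_\emptyset(\neg p_0\vee\dots\vee\neg p_{i-1}\vee p_i).$$
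If $B$ failed in a model, there would be states $x_0,\dots,x_m$ with $p_i$ false at $x_i$ and $p_j$ true at $x_i$ for all $j<i$. These would be $m+1$ distinct states. Hence $B$ is valid.

Suppose that $\Rightarrow s:B$ had a proof obeying (R1). Each of $(OYR)$, $(OE)$, $(CR)$ and $(Sub(o^r)\Rightarrow)$ then needs an observation atom in its conclusion. The other rules introduce only subformulas and relational atoms. Since $B$ contains no observation atom, none occurs in the proof, and these four rules are not used.

For the remaining rules and the axiom on $p$, the proof of Lemma 1 works in any Kripke structure whose relations are equivalences satisfying monotonicity and observability. So $B$ would hold in all such structures. But take worlds $0,\dots,m$, let $\sim_\emptyset$ be total and every other relation be equality, and make $p_j$ true at $i$ iff $j<i$. Then $B$ is false.

Thus the completeness theorem [4, Theorem 7] fails as printed, and no search confined to GS-LCK accepts every valid formula.

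**Example 2 (Incompleteness under (R2) alone).** Take one agent, one observation $o$ and one result $r$. There is only one state, so $o^r\to(o^r\to(p\to K_\emptyset p))$ is valid. In a backward derivation from this formula labelled by $s$, a second label $t$ appears only after two copies of $s:o^r$ have entered the antecedent. By (R2), $(OE)$ never links $s$ and $t$. No other rule can be the first to link them by $\sim_N$. Hence $t:p$ never enters the antecedent, and no axiom is reached.

## 4 Automated proof search system GS-LCK-PROC⁺

**Definition 4 (History).** Let $\Gamma\Rightarrow\Delta$ be a node of a search tree. Write $\Gamma^*$ and $\Delta^*$ for the sets of all members of the antecedents and of the succedents, respectively, on the path from the root to this node, inclusive.

A rule application at the node is *productive* if each of its premises enlarges $\Gamma^*$ or $\Delta^*$. A *witness* for $s:K_IA$ is a label $t$ with $s\sim_It\in\Gamma$ and $t:A\in\Delta^*$.

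**Definition 5 (Procedure GS-LCK-PROC⁺).** Start with the input sequent as the root. While some leaf $\Gamma\Rightarrow\Delta$ is not an axiom, choose such a leaf and perform the first possible step:

1. Make a productive application of any rule other than $(\Rightarrow K_I)$, $I\ne N$.
2. Apply $(\Rightarrow K_I)$ to some $s:K_IA\in\Delta$, $I\ne N$, that has no witness.
3. Stop and return False.

When all leaves are axioms, return True and the tree.

Each step is effective, since a sequent admits finitely many rule applications, up to the name of a fresh label. Everything below holds however the choices are made.

Going up a branch, no label disappears. Neither does a labelled atomic formula, a relational atom, or an antecedent formula $s:K_IA$. For these, membership in the history is the same as membership in the current sequent.

Call a node *stable* if it is not an axiom and step 1 is impossible there. Steps 2 and 3 occur only at stable nodes. At a stable node, whenever $\Gamma$ contains the formulas required by an extension rule, the formula it adds is already in $\Gamma^*$.

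**Lemma 2 (Labels determine states).** *At a stable node $\Gamma\Rightarrow\Delta$, write $s\approx_It$ for $s\sim_It\in\Gamma$. Each label $s$ of the node determines a state $\hat s$, unchanged at later stable nodes, such that:*

- (a) *for every $I\subseteq N$ and $e\in O_I$, $s:e^r\in\Gamma$ iff $\hat s_I(e)=r$;*
- (b) *each $\approx_I$ is an equivalence relation on the labels of the node, and ${\approx_J}\subseteq{\approx_I}$ when $I\subseteq J$;*
- (c) *$s\approx_It$ implies $\hat s_I=\hat t_I$, and conversely when $I\ne\emptyset$;*
- (d) *$s\approx_Nt$ iff $\hat s=\hat t$.*

*Proof.* For each $o\in O_N$ there is an $r$ with $s:o^r\in\Gamma$, since otherwise $(OYR)$ would be productive. It is unique because the node is not an axiom. Put $\hat s(o)=r$. These atoms persist, so $\hat s$ does not change later.

For $e\in O_I$, the composition $\hat s_I(e)$ is defined, again because the node is not an axiom. So $\hat s$ is a state. By $(CR)$, $s:e^{\hat s_I(e)}\in\Gamma$, and a second result for $e$ would give an axiom. This proves (a). Taking $I=N$ shows that $\hat s_N=\hat s$.

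Part (b) follows from $(Ref)$, $(Eucl)$, $(Trans)$ and $(Mon)$. In view of (a), the forward implication of (c) follows from $(Sub(o^r)\Rightarrow)$. The converse follows from $(OE)$, or from $(Ref)$ if $s=t$. Part (d) is (c) for $I=N$, since $\hat s_N=\hat s$. ∎

**Theorem 3 (Termination of GS-LCK-PROC⁺).** *The procedure terminates on every sequent. If the input has $k$ distinct subformulas of the form $K_IA$, then at most $km$ labels are created on any branch.*

*Proof.* To a use of step 2 on $s:K_IA$, associate the pair $(K_IA,\hat s)$. Suppose that this use creates $t$, and that a later use on the same branch concerns $u:K_IA$ with $\hat u=\hat s$. At the later node, Lemma 2(d) and (b) give $u\approx_Is\approx_It$, and $t:A\in\Delta^*$. So $t$ is a witness for $u:K_IA$, contrary to step 2. Hence no pair repeats, and step 2 is used at most $km$ times on a branch.

If the input has $\ell$ labels, a branch therefore has at most $L=\ell+km$ labels. Every formula carrying a label is a subformula of the input or an observation atom. Let $c$ be the number of such formulas. Then $\Gamma^*$ and $\Delta^*$ each have at most $cL+2^{|N|}L^2$ members. Each rule application enlarges one of them, so the depth of the tree is bounded. Each rule has at most $\max(2,|R|)$ premises, so its size is bounded too. ∎

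## 5 Proof of completeness and of the properties of GS-LCK⁺

**Lemma 3 (Countermodel).** *If the procedure returns False, the input has a refutation. If, in addition, the input has only one label, it has a refutation in a model.*

*Proof.* The empty sequent is refuted in any one-state model, so assume that the input has a label. Let $\Gamma\Rightarrow\Delta$ be the leaf at which step 3 occurred. Let $S$ be the set of states $\hat s$ of its labels, and define
$$\hat s\sim_I\hat t\iff s\approx_It,\qquad\qquad\hat s\models p\iff s:p\in\Gamma.$$
If $\hat s=\hat u$, then $s\approx_Iu$ for every $I$ by Lemma 2(d) and (b). So the relations are well defined. The valuation is well defined by $(Sub(p)\Rightarrow)$ and symmetry of $\approx_N$. By Lemma 2(b)–(d), this is a weak model. Assign $\hat s$ to each label $s$ of the leaf, and arbitrary states of $S$ to the other labels.

We show by induction on $A$ that
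$$s:A\in\Gamma^*\ \text{ implies }\ \hat s\models A,\qquad s:A\in\Delta^*\ \text{ implies }\ \hat s\not\models A.$$

- *$A$ is atomic.* By the valuation and Lemma 2(a), $\hat s\models A$ iff $s:A\in\Gamma$. Both claims follow, because atomic formulas persist and the leaf is not an axiom.

- *$A$ has a propositional main connective.* Either $s:A$ was decomposed on the branch, or it is still present and its decomposition is not productive. In both cases the components prescribed by one premise lie in the history, on the prescribed sides. Apply the induction hypothesis and the truth table.

- *$A=K_IC$ and $s:A\in\Gamma^*$.* The formula is still in $\Gamma$. Let $\hat s\sim_I\hat t$. If $I=N$, then $\hat t=\hat s$ and we may take $t=s$. Stability under $(K_I\Rightarrow)$ or $(K_N\Rightarrow)$ gives $t:C\in\Gamma^*$, so $\hat t\models C$.

- *$A=K_IC$ and $s:A\in\Delta^*$.* By the induction hypothesis, it suffices to find a witness. If a right knowledge rule was applied to $s:A$ on the branch, it supplied one. Otherwise $s:A\in\Delta$. For $I\ne N$ there is a witness because step 2 is impossible. For $I=N$ the label $s$ is a witness, since $s:C\notin\Delta^*$ would make $(\Rightarrow K_N)$ applicable and productive.

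The relational atoms of $\Gamma^*$ are true by definition. The input is contained in the history, so it is refuted.

Finally, each new label was joined to an older one by a relational atom. If the input has only one label, Lemma 2(b) therefore makes $\approx_\emptyset$ total, and the weak model is a model. ∎

**Theorem 4 (Soundness and completeness of GS-LCK-PROC⁺).** *For every sequent, the following are equivalent:*

- (i) *the procedure returns True;*
- (ii) *the sequent is provable in GS-LCK⁺;*
- (iii) *the sequent has no refutation.*

*For the sequent $\Rightarrow s:A$, these conditions hold iff $A$ is valid.*

*Proof.* A tree returned with True is a proof, so (i) implies (ii). By Theorem 2, (ii) implies (iii). If (i) fails, the procedure returns False by Theorem 3, and (iii) fails by Lemma 3.

If $\Rightarrow s:A$ is provable, then $A$ is valid by Theorem 2. Otherwise the procedure returns False, and Lemma 3 falsifies $A$ in a model. ∎

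*Proof of Theorem 1.* Parts 1 and 2 follow from Theorems 3 and 4. For part 3, use the equivalence of (ii) and (iii).

- *Invertibility.* By Lemma 1, if the conclusion has no refutation, then no premise has one.
- *Weakening.* A refutation of $\Pi,\Gamma\Rightarrow\Delta,\Lambda$ refutes $\Gamma\Rightarrow\Delta$.
- *Contraction.* Refutations do not depend on multiplicities.
- *Cut.* Let $F$ be a labelled formula or a relational atom. A refutation of $\Pi,\Gamma\Rightarrow\Delta,\Lambda$ refutes $F,\Pi\Rightarrow\Lambda$ if it makes $F$ true, and refutes $\Gamma\Rightarrow\Delta,F$ otherwise. ∎

**Theorem 5 (Decidability of LCK).** *Over finite sets of agents, observations and results, validity in LCK is decidable.*

*Proof.* Run GS-LCK-PROC⁺ on $\Rightarrow s:A$ and apply Theorems 3 and 4. ∎

If no derivation is wanted, Theorem 5 needs no calculus. List the at most $2^m$ sets of states, keep those satisfying Definition 2, and evaluate $A$ under each of the finitely many valuations of its atomic propositions.

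## Conclusions

With (R1) and (R2) lifted, the observational rules can assign a state to every label. A single witness test then replaces the two tables and the chain bounds of the procedure in [4]. Termination follows by counting states, and a failed branch yields a countermodel with at most $|R|^{|O_N|}$ states. Completeness, invertibility and admissibility of the structural rules for GS-LCK⁺ all follow from this construction.
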